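# A Direct Algorithm with a Polylogarithmic Factor per Block for the Vertical Generalized Complementarity Problem with *P*-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic principal pivoting algorithm for the vertical generalized linear complementarity problem whose matrix is a vertical block *P*-matrix of type $(m_1,\dots,m_n)$. Without any nondegeneracy assumption, it finds the solution in fewer than $\prod_{j=1}^n(\log_2(m_j+2))^c$ pivots, where $c$ is an absolute constant. Each pivot takes polynomially many arithmetic operations. The least-index algorithm of Ebiefung, Habetler, Kostreva and Szanc has the bound $\prod_{j=1}^n(m_j+1)$. When the block sizes are polynomial in $n$, the new bound is $2^{O(n\log\log n)}$. In that range the earlier deterministic bounds known to us are $2^{O(n\log n)}$, and we show that the least-index algorithm can need $2^{\Omega(n\log n)}$ pivots. The gain is asymptotic and requires large blocks.

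## Keywords

Generalized Complementarity Problem, Vertical Block *P*-Matrix, Principal Pivoting, Unique Sink Orientation, Derandomization

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $w,z\in\mathbb R^n$ with

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\qquad w^tz=0. \tag{1}$$

If $M$ is a *P*-matrix, that is, if all its principal minors are positive, then Murty's least-index rule [1] solves (1) in finitely many pivots.

Cottle and Dantzig [2] allowed several rows for each variable. Let $N$ be an $m\times n$ matrix whose rows are divided into $n$ blocks of sizes $m_1,\dots,m_n\ge1$, and let $q\in\mathbb R^m$. The vertical generalized linear complementarity problem VGLCP$(q,N)$ asks for $w\in\mathbb R^m$ and $z\in\mathbb R^n$ with

$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w_i^j=0\quad(j=1,\dots,n). \tag{2}$$

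If $N$ is a vertical block *P*-matrix, a solution exists [2] and is unique [3]. Applications of (2) include the choice of technology in Leontief models [4] and simple stochastic games [5]. There $m_j$ reflects the number of alternatives open to a sector or a player, so the dependence of an algorithm on the block sizes matters.

Ebiefung, Habetler, Kostreva and Szanc [6] extended Murty's rule to vertical block *P*-matrices. Their main result, Theorem 6 of [6], is that the rule terminates without repeating a basis, even on degenerate problems. It therefore makes fewer than

$$\prod_{j=1}^n(m_j+1) \tag{3}$$

pivots.

Better bounds have come from the digraph model of Stickney and Watson [7]. Szabó and Welzl [8] developed this model as unique sink orientations of cubes, and Gärtner, Morris and Rüst [9] extended it to grids, which correspond to (2). Suppose that all $m_j\le k$, where $k\ge2$. The randomized product algorithm of [9] evaluates $(O(\log k))^n$ bases in expectation. For fixed $n$, expected time linear in $m$ is possible [9], also by way of Clarkson's sampling method [10] [11]. Subexponential randomized bounds hold for acyclic orientations (see Zwick [12]), but orientations arising from *P*-matrices can have cycles [7].

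The deterministic bounds are much weaker. Barba *et al.* [13] solve the case of two blocks with $O(k)$ evaluations, and the product construction then gives $(O(k))^{\lceil n/2\rceil}$. Borzechowski *et al.* [14] reduce (2) to a *P*-matrix LCP with $O(m)$ variables, for which the algorithm of [8] has a bound exponential in $m$. The derandomizations of Clarkson's method by Chazelle and Matoušek [15] and Chan [16] carry a factor $n^{\Theta(n)}$. Bounds for interior point methods depend on a numerical parameter of the matrix that can be exponentially large; see [17] [18] for recent work. In particular, for $k=n$ we know of no earlier deterministic bound of the form $2^{o(n\log n)}$.

In this paper we keep the pivot operation of [6] and change the rule that selects it. For every vertical block *P*-matrix and every $q$, the new deterministic rule makes fewer than

$$\prod_{j=1}^n\big(\log_2(m_j+2)\big)^{200} \tag{4}$$

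pivots, with polynomially many arithmetic operations per pivot (Theorem 7). We have not optimized the exponent. For $m$ polynomial in $n$, the bound (4) is $2^{O(n\log\log n)}$. A version of the rule applies to all unique sink orientations of grids, at the cost of one extra factor polynomial in $k$ (Corollary 8). A change of rule is necessary, because the rule of [6] can take $k^{\Omega(n)}$ pivots (Theorem 9).

Several ingredients are borrowed. The nesting of subproblems is the product construction of [8] [9]. Solving a sample, and keeping the violated constraints when they are few, is Clarkson's idea [10]. Our samples come from standard polynomial hashing and two-point sampling [19] [20]. For exponentially large blocks we use the Tverberg partitions of Mulzer and Werner [21].

The new step is Theorem 6. A random sample probably leaves few violated constraints, but we have no such guarantee for an explicit sample. Instead, we compare the outcomes of different samples with each other. The *P*-property then forces termination within a short list of samples, which is shared by many blocks.

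Section 2 fixes the notation. Section 3 states the algorithm and proves the bounds. Section 4 discusses their scope.

## 2. Notation and Definitions

Throughout, $\log$ denotes the logarithm to base 2.

**Definition 1.** A *vertical block matrix* $N$ of type $(m_1,\dots,m_n)$ consists of row blocks $N^1,\dots,N^n$, where $N^j$ is $m_j\times n$ and $m=\sum_jm_j$. The vectors $w$ and $q$ are divided in the same way. A *representative submatrix* is an $n\times n$ matrix whose $j$th row is a row of $N^j$ for each $j$. We call $N$ a *vertical block P-matrix* if every representative submatrix is a *P*-matrix.

From now on $N$ is a vertical block *P*-matrix and $q$ is arbitrary.

**Definition 2.** The *labels* of block $j$ are the elements of $H_j=\{0,1,\dots,m_j\}$. They index the affine functions

$$y^j_0(z)=z_j,\qquad y^j_i(z)=(N^jz+q^j)_i\quad(i=1,\dots,m_j).$$

A *basis* is a tuple $b\in H_1\times\dots\times H_n$, where $b_j$ names the nonbasic variable of block $j$. Its *point* $z(b)$ is the solution of

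$$y^j_{b_j}(z)=0\quad(j=1,\dots,n). \tag{5}$$

Lemma 1 below shows that (5) has exactly one solution. The bases correspond to the related basic matrices of [6].

**Definition 3.** The set of *violated labels* of block $j$ at $b$ is

$$V_j(b)=\{i\in H_j: y^j_i(z(b))<0\}.$$

A *pivot* replaces one entry $b_j$ by a label in $V_j(b)$.

Thus a pivot exchanges a negative basic variable with the nonbasic variable of its block. We always have $b_j\notin V_j(b)$. If all the sets $V_j(b)$ are empty, then $z(b)$ and $w=Nz(b)+q$ solve (2).

**Definition 4.** A *subproblem* is a tuple $R=(R_1,\dots,R_n)$ of nonempty sets $R_j\subseteq H_j$. Its *width* is $K(R)=\max_j|R_j|$. A basis $b$ *lies in* $R$ if $b_j\in R_j$ for all $j$. It *solves* $R$ if, in addition, $V_j(b)\cap R_j=\emptyset$ for all $j$.

Our task is to solve $H=(H_1,\dots,H_n)$. The algorithm selects labels by means of the next two notions.

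**Definition 5.** Let $\theta=1/(4(n+3)^3)$, and let $U\subseteq H_j$ be nonempty. A *core* of $U$ is a nonempty set $X\subseteq U$ of at most $n+3$ labels with the following property: if $y^j_i(z)\ge0$ for all $i\in X$, then $y^j_i(z)\ge0$ for at least $\theta|U|$ labels $i\in U$.

**Definition 6.** For a positive integer $d$, put

$$Q=2^{4d},\qquad L=2^{2d},\qquad T=Q^2(Q-1).$$

Let $\mathbb F$ be the field with $Q$ elements, and fix $I\subseteq\mathbb F$ with $|I|=L$. Let $\mathcal F$ be the set of polynomials over $\mathbb F$ of degree at most 4, so that $|\mathcal F|=2^{20d}$. List the triples $(\alpha,\beta,\gamma)\in\mathbb F^3$ with $\beta\neq0$ as $(\alpha_t,\beta_t,\gamma_t)$, $t=1,\dots,T$. The *samples of order* $d$ are the sets

$$S_t=\{f\in\mathcal F:\ \beta_tf(\alpha_t)+\gamma_t\in I\}\quad(t=1,\dots,T).$$

## 3. The Algorithm

The algorithm maintains one current basis $b$, which changes only by pivots. It starts from any basis, for example $b=(0,\dots,0)$, and calls SOLVE$(H)$. Whenever SOLVE$(R)$ is called, $b$ lies in $R$. All variables other than $b$ are local to a call. Put $K_0=2^{1000}$.

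The procedure SOLVE$(R)$ is as follows.

**Step 1:** If $b$ solves $R$, return. Otherwise let $K=K(R)$; necessarily $K\ge2$. If $K_0<K\le2^n$, go to Step 3. In all other cases go to Step 2.

**Step 2 (one block):** Let $h$ be the least index with $|R_h|=K$, and set $X=\emptyset$. Repeat the following.

(a) Call SOLVE on the subproblem obtained from $R$ by replacing $R_h$ with $\{b_h\}$.

(b) Let $U=V_h(b)\cap R_h$. If $U=\emptyset$, return.

(c) If $K\le K_0$, let $i$ be the least label in $U$. If $K>K_0$, first replace $X$ by a core of $U$ in case $X\cap U=\emptyset$, and then let $i$ be the least label in $X\cap U$.

(d) Pivot by setting $b_h=i$.

**Step 3 (several blocks):** Let $d=\lceil(\log K)/20\rceil$, so that

$$d>50,\qquad 2^{19d}<2^{20d-20}<K\le2^{20d}. \tag{6}$$

Let $J$ consist of the first $d$ indices $j$ with $|R_j|>2^{19d}$, or of all such indices if there are fewer than $d$. For each $j\in J$, identify $R_j$ with a subset of $\mathcal F$ by a fixed injection, and set $G_j=\emptyset$. For $t=1,\dots,T$, perform the following *round*, using the samples of order $d$.

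(a) Call SOLVE$(R^t)$, where

$$R^t_j=(S_t\cap R_j)\cup G_j\cup\{b_j\}\quad(j\in J),\qquad R^t_j=R_j\quad(j\notin J).$$

(b) For the resulting basis, put $V^t_j=V_j(b)\cap R_j$ for all $j$. If all these sets are empty, return.

(c) For each $j\in J$ with $|V^t_j|<Q$, add the labels of $V^t_j$ to $G_j$.

Theorem 6 will show that Step 3 returns before the samples run out. We begin with a standard consequence of the *P*-property.

**Lemma 1.** *For every nonzero $x\in\mathbb R^n$ there is a block $j$ such that the numbers $x_j,(N^jx)_1,\dots,(N^jx)_{m_j}$ are all positive or all negative. Consequently, (5) has a unique solution for every basis.*

**Proof:** Suppose that there is no such block. Then each $N^j$ has a row $i$ with $x_j(N^jx)_i\le0$. These rows form a representative submatrix $M$ with $x_j(Mx)_j\le0$ for all $j$. This is impossible for a *P*-matrix and a nonzero vector, by the theorem of Gale and Nikaido [22].

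It follows that the homogeneous version of the square system (5) has only the zero solution. ∎

**Lemma 2.** *Let $b$ and $b'$ be bases. Either $V_j(b)=V_j(b')$ for all $j$, or there is a block $j$ such that, after interchanging $b$ and $b'$ if necessary,*

$$V_j(b')\subseteq V_j(b)\quad\text{and}\quad b'_j\in V_j(b). \tag{7}$$

*If both bases lie in $R$, then (7) implies $V_j(b')\cap R_j\subsetneq V_j(b)\cap R_j$.*

**Proof:** If $z(b)=z(b')$, the first alternative holds. Otherwise apply Lemma 1 to $z(b')-z(b)$. After a possible interchange, some block $j$ satisfies

$$y^j_i(z(b'))>y^j_i(z(b))\quad\text{for all } i\in H_j.$$

This gives the inclusion in (7). Taking $i=b'_j$ gives $y^j_{b'_j}(z(b))<0$, which is the second part of (7). The last assertion holds because $b'_j\in R_j$ and $b'_j\notin V_j(b')$. ∎

**Lemma 3.** *A core of any nonempty $U\subseteq H_j$ can be computed deterministically with $2^{O(n)}|U|$ arithmetic operations.*

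**Proof:** We use the following theorem of Mulzer and Werner ([21], Theorem 1.7 in the arXiv version). Given $s$ points in $\mathbb R^e$, one can find $\lceil s/(4(e+1)^3)\rceil$ disjoint subsets, each of at most $e+1$ points, whose convex hulls have a common point. The algorithm is deterministic and uses $e^{O(\log e)}s$ arithmetic operations.

Write $y^j_i(z)=a_i\cdot z+c_i$, and apply the theorem to the distinct points $(a_i,c_i,i)\in\mathbb R^{n+2}$, $i\in U$. We obtain at least $\theta|U|$ disjoint subsets and a common point $p$ of their convex hulls. Let $X$ be the set of labels of the first subset.

Suppose that $y^j_i(z)\ge0$ for all $i\in X$. The number $y^j_i(z)$ is the inner product of $(a_i,c_i,i)$ with $(z,1,0)$. Hence $p\cdot(z,1,0)\ge0$. Each of the subsets therefore contains a point whose label satisfies $y^j_i(z)\ge0$. ∎

**Lemma 4.** *Every sample of order $d$ has $2^{18d}$ elements. If $V\subseteq\mathcal F$ and $|V|\ge Q$, then $V\cap S_t=\emptyset$ for at most $5T/L$ indices $t$.*

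**Proof:** For fixed $t$, the map $f\mapsto\beta_tf(\alpha_t)+\gamma_t$ takes each value in $\mathbb F$ exactly $Q^4$ times. Thus $|S_t|=LQ^4=2^{18d}$.

Now choose $t$ uniformly at random, and put $p=L/Q$. Each $f$ belongs to $S_t$ with probability $p$. Let $f\ne g$. These polynomials agree at no more than four points of $\mathbb F$.

If we condition on a value of $\alpha_t$ at which they agree, both belong to $S_t$ with probability $p$. For any other value of $\alpha_t$, the pair

$$\big(\beta_tf(\alpha_t)+\gamma_t,\ \beta_tg(\alpha_t)+\gamma_t\big)$$

is uniform on the ordered pairs of distinct elements of $\mathbb F$. Both polynomials then belong to $S_t$ with probability $L(L-1)/(Q(Q-1))\le p^2$. Hence

$$\Pr[f,g\in S_t]\le p^2+4p/Q.$$

The variable $Z=|V\cap S_t|$ therefore has mean $|V|p$ and variance at most $|V|p+4|V|^2p/Q$. By Chebyshev's inequality,

$$\Pr[Z=0]\le\frac1{|V|p}+\frac4{Qp}\le\frac5L.\qquad∎$$

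The next two results bound the number of calls made directly by Steps 2 and 3. We say that a call is *correct* if it returns with a basis that solves its subproblem.

**Lemma 5.** *Suppose that all calls made by Step 2 are correct. Then Step 2 returns with a basis that solves $R$, after at most $(\log(K+1))^{168}$ calls.*

**Proof:** After each call, $b$ lies in $R$ and $V_j(b)\cap R_j=\emptyset$ for all $j\ne h$. Thus $b$ solves $R$ as soon as $U=\emptyset$.

Let $b$ and $b'$ be the bases after two consecutive calls, with sets $U$ and $U'$. Let $i\in U$ be the label chosen between the calls. Then $b'_h=i$, so $i\in U\setminus U'$. This excludes the first alternative of Lemma 2. The strict inclusion given by that lemma can occur only in block $h$, and since $i\in U\setminus U'$ it reads

$$U'\subseteq U\setminus\{i\}. \tag{8}$$

The first set $U$ has at most $K-1$ elements, so there are at most $K$ calls.

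If $K\le K_0$, this is enough, because $K\le(\log(K+1))^{168}$. Indeed, the inequality is clear for $K=2$. For $3\le K\le2^{168}$ the right side is at least $2^{168}$. For $K>2^{168}$ it exceeds $2^{7\cdot168}>K_0$.

If $K>K_0$, then Step 1 ensures that $\lambda=\log K$ exceeds both $n$ and $1000$. Begin a new *phase* whenever a core is computed. By (8), each phase contains at most $n+3$ of the pivots made in (d).

Suppose that a phase begins with the set $U_0$ and the core $X$, and that the next phase begins with $U_1$. At that moment no label of $X$ is violated, and $U_1\subseteq U_0$ by (8). Definition 5 gives $|U_1|\le(1-\theta)|U_0|$. There are thus at most $1+\theta^{-1}\ln K$ phases. Since $n+3\le2\lambda$, the number of calls is at most

$$1+(n+3)\big(1+4(n+3)^3\lambda\big)\le1+2\lambda+64\lambda^5\le\lambda^6.\qquad∎$$

**Theorem 6.** *Suppose that all calls made by Step 3 are correct. Then Step 3 returns with a basis that solves $R$, after at most $T<2^{12d}$ calls. In each of these calls,*

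$$|R^t_j|+1\le2^{18d+1}\quad(j\in J). \tag{9}$$

**Proof:** There are fewer than $Q^3$ rounds, and each adds fewer than $Q$ labels to $G_j$. Hence $|G_j|<2^{16d}$, and (9) follows from Lemma 4. The current basis always lies in $R$, so a return in (b) gives a basis that solves $R$.

Suppose that all $T$ rounds pass without a return. Since the call in round $t$ is correct,

$$V^t_j=\emptyset\quad(j\notin J),\qquad V^t_j\cap S_t=\emptyset\quad(j\in J). \tag{10}$$

Call a set $V^t_j$ *small* if $0<|V^t_j|<Q$, and *large* if $|V^t_j|\ge Q$. The *pattern* of round $t$ records, for each $j\in J$, whether $V^t_j$ is empty, small or large. There are at most $3^d$ patterns.

For distinct rounds $t$ and $t'$, draw an arc from $t$ to $t'$ if, for some $j\in J$, the set $V^t_j$ is large and disjoint from $S_{t'}$. By Lemma 4, at most $5dT/L$ arcs leave any round.

We claim that any two rounds $t\ne t'$ with the same pattern are joined by an arc. Apply Lemma 2 to the bases at the ends of these rounds. After interchanging $t$ and $t'$ if necessary, we obtain a block $j$ with

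$$V^t_j\subseteq V^{t'}_j\quad\text{and}\quad V^{t'}_j\ne\emptyset. \tag{11}$$

In the second alternative of the lemma, (11) follows from the strict inclusion. In the first alternative we may take any $j$ with $V^{t'}_j\neq\emptyset$, and one exists because round $t'$ did not return.

By (10), $j\in J$. Since the patterns agree, the two sets in (11) are both small or both large.

Suppose that both are small. The set from the earlier round was added to $G_j$, so it was part of the subproblem solved in the later round. The two sets are therefore disjoint. This contradicts (11), since both are nonempty.

Hence both are large. By (10) and (11), $V^t_j$ is disjoint from $S_{t'}$. There is thus an arc from $t$ to $t'$, and the claim is proved.

If $s\ge1$ rounds share a pattern, counting the arcs between them gives

$$\frac{s(s-1)}2\le s\cdot\frac{5dT}L,\qquad\text{so}\qquad s\le1+\frac{10dT}{4^d}.$$

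Summing over the patterns, we get

$$T\le3^d+10d\,(3/4)^d\,T.$$

For $d>50$, each term on the right is less than $T/2$. This contradiction completes the proof. ∎

We can now prove the main result.

**Theorem 7.** *Let $N$ be a vertical block P-matrix of type $(m_1,\dots,m_n)$, and let $q\in\mathbb R^m$. From any initial basis, the algorithm solves VGLCP$(q,N)$ in fewer than*

$$\prod_{j=1}^n\big(\log(m_j+2)\big)^{200}$$

*pivots. It uses $m^{O(1)}$ arithmetic operations before the first pivot, between consecutive pivots, and after the last pivot. It stores $m^{O(1)}$ numbers.*

**Proof:** Define

$$\Phi(R)=\min\{K(R),2^n\}^{20}\ \prod_{j=1}^n\big(\log(|R_j|+1)\big)^{168}. \tag{12}$$

Every factor is at least 1, and no factor increases when the sets $R_j$ shrink. We prove by induction on $\sum_j|R_j|$ that SOLVE$(R)$ is correct and that its number $P$ of pivots, including those in recursive calls, satisfies $P+1\le\Phi(R)$.

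This is clear if the call returns in Step 1, as it does when $K(R)=1$. Otherwise every call that it makes is on a strictly smaller subproblem. For Step 3 this follows from (9), whose proof did not use correctness. By induction these calls are correct. Lemma 5 and Theorem 6 then show that SOLVE$(R)$ is correct.

Let $P_1,\dots,P_s$ be the numbers of pivots in the direct calls. Step 2 makes $s-1$ further pivots, and Step 3 makes none. In either case,

$$P+1\le\sum_{a=1}^s(P_a+1).$$

It is therefore enough to show that $\Phi(R')\le\Phi(R)/s$ for each subproblem $R'$ that is called directly.

*Case 1: Step 2 is used.* The factor of block $h$ in (12) falls from $(\log(K+1))^{168}$ to 1. By Lemma 5, this is a decrease by a factor of at least $s$.

*Case 2: Step 3 is used and $|J|=d$.* For $j\in J$, inequality (9) and the choice of $J$ give

$$\frac{\log(|R_j|+1)}{\log(|R'_j|+1)}\ge\frac{19d}{18d+1}\ge\frac{20}{19}\ge e^{1/20}.$$

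Thus $\Phi(R)/\Phi(R')\ge e^{8.4d}>2^{12d}>s$.

*Case 3: Step 3 is used and $|J|<d$.* Now $J$ contains every block with more than $2^{19d}$ labels in $R$, so $K(R')\le2^{19d}$. By (6) and Step 1, $2^{20d-20}<K(R)\le2^n$. The first factor of (12) therefore decreases by a factor of at least

$$2^{20(d-20)}\ge2^{12d}>s.$$

This completes the induction. For $R=H$ we obtain

$$P+1\le2^{20n}\prod_{j=1}^n\big(\log(m_j+2)\big)^{168}.$$

Since $m_j\ge1$ and $(\log3)^{32}>2^{20}$, the stated bound follows.

It remains to count operations. The sets $V_j(b)$ are found by solving (5). In Step 3 we have $Q\le T\le K\le m+1$. The field can thus be constructed by exhaustive search, and the samples listed, in $m^{O(1)}$ operations. A core is computed only when $2^n<K\le m+1$, so by Lemma 3 it also costs $m^{O(1)}$ operations.

Each call makes at most $K\le m+1$ direct calls. At most $m+1$ calls are open at any time, because $\sum_j(|R_j|-1)$ decreases along the recursion. This gives the storage bound.

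A call that passes Step 1 cannot return until a pivot has occurred. Hence, during an interval without pivots, at most $m+1$ old calls are resumed and at most $m+1$ new calls pass Step 1. Each of them spends $m^{O(1)}$ operations on its own work and on direct calls that return in Step 1. ∎

Apart from the computation of cores, the algorithm uses only the sets $V_j(b)$. This allows an extension to the model of [9].

A *grid* is the graph on a product $H_1\times\dots\times H_n$ of finite sets in which two vertices are adjacent if they differ in exactly one coordinate. A *unique sink orientation* directs the edges so that every nonempty subgrid $R_1\times\dots\times R_n$ has exactly one sink. In this setting, let $V_j(b)$ be the set of $j$th coordinates of those out-neighbours of $b$ that differ from $b$ in coordinate $j$. A *vertex evaluation* reveals $V_1(b),\dots,V_n(b)$.

**Corollary 8.** *The sink of any unique sink orientation of a grid with all $|H_j|\le k$, acyclic or not, can be found deterministically with at most*

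$$k^{20}\prod_{j=1}^n\big(\log(|H_j|+1)\big)^{168}$$

*vertex evaluations. The evaluated vertices form a directed walk.*

**Proof:** We first verify Lemma 2. Gärtner, Morris and Rüst [9] proved that in every unique sink orientation of a grid, the *refined index* $b\mapsto(|V_1(b)|,\dots,|V_n(b)|)$ is injective. Suppose that $b\ne b'$ and that (7) fails for every $j$, in both orders. For each $j$, consider the statements $b'_j\in V_j(b)$ and $b_j\in V_j(b')$.

If both or neither hold, put $R_j=\{b_j,b'_j\}$. If only the first holds, the failure of (7) gives a label $i\in V_j(b')\setminus V_j(b)$, and we put $R_j=\{b_j,b'_j,i\}$. The remaining case is symmetric. In every case $|V_j(b)\cap R_j|=|V_j(b')\cap R_j|$. Thus $b$ and $b'$ have the same refined index in the subgrid $R$, a contradiction.

Now modify Step 1 so that it goes to Step 3 whenever $K>K_0$. No core is then needed. Theorem 6 and the case $K\le K_0$ of Lemma 5 use only Lemmas 2 and 4 and the fact that $b_j\notin V_j(b)$. The induction in Theorem 7 applies with $K(R)^{20}$ as the first factor of (12). The number of evaluations is at most one more than the number of pivots. ∎

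Finally, we consider the rule of [6]. It starts at $z=0$, selects the first block that contains a negative basic variable, and pivots on the first such variable in that block. The basic variables $w^j_i$ are ordered by $i$; the position of $z_j$ in the order will not matter. Exponential examples for the ordinary LCP are due to Murty [23]. The following example shows that the base of the exponential grows as a power of the block size.

**Theorem 9.** *Let $k\ge4$ be even and let $n$ be a multiple of 3. There is a problem (2) with a vertical block P-matrix and all $m_j\le k$ on which the rule of [6] makes at least $(k/2-1)^{n/3}$ pivots.*

**Proof:** Let $n=3r$. For $s=1,\dots,r$, write $x_s=z_{3s}$, $u_s=z_{3s-1}$ and $v_s=z_{3s-2}$. Put $u_{r+1}=v_{r+1}=0$. The components of $Nz+q$ are as follows.

- Block $3s$, called *counter* $s$, has $w_1=x_s-1+k(u_{s+1}-v_{s+1})$ and $w_i=x_s-i$ for $i=2,\dots,k$.
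- Block $3s-1$ has the components $u_s-2ax_s+a^2$ for $a=2,4,\dots,k$.
- Block $3s-2$ has the components $v_s-2ax_s+a^2$ for $a=1,3,\dots,k-1$.

Every representative submatrix is an upper triangular integer matrix with unit diagonal. Hence $N$ is a vertical block *P*-matrix, and all points $z(b)$ are integral. The rule terminates by [6]. Label 0 of counter $s$ gives $x_s=0$, label 1 gives $x_s\equiv1\pmod k$, and a label $i\ge2$ gives $x_s=i$.

Suppose that the rule pivots to a label $i\ge3$ of counter $s$. Just before the pivot, $w_i<0\le w_{i-1}$, so $x_s=i-1$. The old label must then be $i-1$. Thus every pivot to label $k$ completes a *run*, in which the counter holds the labels $2,3,\dots,k$ in succession. Different runs of a counter are disjoint in time. Let $E_s$ be the number of runs of counter $s$. The solution has $x_r=k$, so $E_r\ge1$.

Let $s\ge2$, fix a run of counter $s$, and consider the last basis at which this run holds the label $i$. Either the next pivot is in block $3s$, or the algorithm stops. In both cases no block of index less than $3s$ has a violated label. Since $2ai-a^2=i^2-(i-a)^2$, it follows that

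$$(u_s,v_s)=(i^2,\,i^2-1)\ \text{ for even } i,\qquad (u_s,v_s)=(i^2-1,\,i^2)\ \text{ for odd } i.$$

At this basis $x_{s-1}=\max\{k,\ 1-k(u_s-v_s)\}$. Counter $s-1$ therefore has label $k$ if $i$ is even, and label 1 if $i$ is odd.

For each $i=3,5,\dots,k-1$, counter $s-1$ must pivot to label $k$ between the bases belonging to $i$ and $i+1$. Hence $E_{s-1}\ge(k/2-1)E_s$, and so $E_1\ge(k/2-1)^{r-1}$. Each run of counter 1 contains at least $k-2$ pivots, which proves the bound. ∎

## 4. Discussion and Conclusions

For vertical block *P*-matrices, Theorem 7 replaces each factor $m_j+1$ in the bound (3) by a fixed power of a logarithm. The algorithm retains the main features of the direct method of [6]: it is deterministic, every change of basis is a single principal pivot on a negative variable, and degenerate problems need no perturbation. With at most $n$ rows per block it makes $2^{O(n\log\log n)}$ pivots, whereas the least-index rule can make $2^{\Omega(n\log n)}$.

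The result has limits. The constants $K_0$ and $200$ were chosen to keep the proof short, and we make no claim of practical speed. The rule has memory, and we do not claim that it never revisits a basis. Nothing is gained for small blocks, and in particular for the ordinary LCP. The randomized bound $(O(\log k))^n$ of [9] is matched only up to a constant factor in the exponent, and the expected linear time for fixed $n$ is not improved. The work of computing cores is measured in arithmetic operations, not bit operations. Cores are needed only if some block has more than $2^n$ labels.

The logarithms in (4) arise from the repeated use of Step 3. One use reduces blocks from about $K$ labels to about $K^{0.9}$, at the cost of a constant factor per block, and $O(\log\log K)$ such reductions reach constant size. We do not know whether this accumulation can be avoided, so that a deterministic rule solves (2) for all vertical block *P*-matrices in $2^{O(n)}m^{O(1)}$ operations. A polynomial bound is impossible in the model of Corollary 8, by the recent lower bound of Baligács, Disser and Mosis [24].

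## References

[1] Murty, K.G. (1974) Note on a Bard-Type Scheme for Solving the Complementarity Problem. *Opsearch*, **11**, 123-130.

[2] Cottle, R.W. and Dantzig, G.B. (1970) A Generalization of the Linear Complementarity Problem. *Journal of Combinatorial Theory*, **8**, 79-90.

[3] Habetler, G.J. and Szanc, B.P. (1995) Existence and Uniqueness of Solutions for the Generalized Linear Complementarity Problem. *Journal of Optimization Theory and Applications*, **84**, 103-116.

[4] Ebiefung, A.A. and Kostreva, M.M. (1993) The Generalized Leontief Input-Output Model and Its Application to the Choice of New Technology. *Annals of Operations Research*, **44**, 161-172.

[5] Gärtner, B. and Rüst, L. (2005) Simple Stochastic Games and P-Matrix Generalized Linear Complementarity Problems. *Fundamentals of Computation Theory*, Lecture Notes in Computer Science, **3623**, 209-220.

[6] Ebiefung, A., Habetler, G., Kostreva, M. and Szanc, B. (2017) A Direct Algorithm for the Vertical Generalized Complementarity Problem Associated with *P*-Matrices. *Open Journal of Optimization*, **6**, 101-114.

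[7] Stickney, A. and Watson, L. (1978) Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem. *Mathematics of Operations Research*, **3**, 322-333.

[8] Szabó, T. and Welzl, E. (2001) Unique Sink Orientations of Cubes. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 547-555.

[9] Gärtner, B., Morris, W.D. and Rüst, L. (2008) Unique Sink Orientations of Grids. *Algorithmica*, **51**, 200-235.

[10] Clarkson, K.L. (1995) Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, **42**, 488-499.

[11] Gärtner, B., Matoušek, J., Rüst, L. and Škovroň, P. (2008) Violator Spaces: Structure and Algorithms. *Discrete Applied Mathematics*, **156**, 2124-2141.

[12] Zwick, U. (2026) Improved Subexponential Analysis of the Random-Action-Removal Algorithm for 2-Player Turn-Based Games and Non-Binary AUSOs. arXiv:2607.06334.

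[13] Barba, L., Milatz, M., Nummenpalo, J., Sun, X., Thomas, A., Zhang, J. and Zhang, Z. (2019) The Complexity of Optimization on Grids. *Algorithmica*, **81**, 3494-3518.

[14] Borzechowski, M., Fearnley, J., Gordon, S., Savani, R., Schnider, P. and Weber, S. (2024) Two Choices Are Enough for P-LCPs, USOs, and Colorful Tangents. *ICALP 2024*, LIPIcs, **297**, Article 32.

[15] Chazelle, B. and Matoušek, J. (1996) On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension. *Journal of Algorithms*, **21**, 579-597.

[16] Chan, T.M. (2018) Improved Deterministic Algorithms for Linear Programming in Low Dimensions. *ACM Transactions on Algorithms*, **14**, Article 30.

[17] E.-Nagy, M. and Végh, L.A. (2026) Handicap Reduction for Linear Complementarity Problems. arXiv:2605.10701.

[18] Ma, H., Végh, L.A. and Vladu, A. (2026) Newton Steps Are Faster for Linear Complementarity Problems. arXiv:2611.07815.

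[19] Carter, J.L. and Wegman, M.N. (1979) Universal Classes of Hash Functions. *Journal of Computer and System Sciences*, **18**, 143-154.

[20] Chor, B. and Goldreich, O. (1989) On the Power of Two-Point Based Sampling. *Journal of Complexity*, **5**, 96-106.

[21] Mulzer, W. and Werner, D. (2013) Approximating Tverberg Points in Linear Time for Any Fixed Dimension. *Discrete & Computational Geometry*, **50**, 520-535. arXiv:1107.0104.

[22] Gale, D. and Nikaido, H. (1965) The Jacobian Matrix and Global Univalence of Mappings. *Mathematische Annalen*, **159**, 81-93.

[23] Murty, K.G. (1978) Computational Complexity of Complementary Pivot Methods. *Mathematical Programming Study*, **7**, 61-73.

[24] Baligács, J., Disser, Y. and Mosis, N. (2026) Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time. arXiv:2612.37748.
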